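# The hybrid extragradient-like approximation method has no uniform rate for its last-iterate residual

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a nonexpansive mapping and $A$ a monotone, $k$-Lipschitz mapping. The hybrid extragradient-like method of Ceng, Hadjisavvas and Wong converges strongly to the fixed point $q$ of $S$ that is nearest to $x_0$ among those solving the variational inequality for $A$. Its authors suggested that its parameter sequences might improve the rate of convergence. We show that, in dimension at least five, no admissible choice of these sequences makes the worst-case value of $\|x_N-Sx_N\|/\|x_0-q\|$ tend to zero. For every large $N$ we construct a problem, with affine $A$ and a half-space as feasible set, on which the method almost stands still and then jumps at step $N$. For the unrelaxed method with constant step $\lambda<1/k$, the worst-case ratio lies asymptotically between $\lambda^2k^2/7$ and $2\lambda^2k^2$ in every Hilbert space of dimension at least five.

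**Keywords** Hybrid extragradient method · Variational inequality · Fixed point · Asymptotic regularity · Lower bound

**Mathematics Subject Classification** 47J20 · 47H09 · 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mapping $A:C\to H$ is monotone and $k$-Lipschitz, and $S:C\to C$ is nonexpansive. That is, for all $x,y\in C$,

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \|Sx-Sy\|\le\|x-y\|.$$

We write $F(S)$ for the fixed point set of $S$, and $\Omega_A$ for the set of $u\in C$ such that $\langle Au,v-u\rangle\ge0$ for all $v\in C$. By a *problem* we mean such a triple $(C,A,S)$ with $F=F(S)\cap\Omega_A\neq\emptyset$, together with a point $x_0\in C\setminus F$. We put

$$q=P_Fx_0,\qquad d=\|x_0-q\|.$$

The hybrid method goes back to Haugazeau [8] and was developed in [1,16,20]. It obtains strong convergence by projecting $x_0$ onto outer approximations of the solution set. Nadezhkina and Takahashi [15] combined it with Korpelevich's extragradient step [12]. Ceng, Hadjisavvas and Wong [4] then introduced the more general scheme

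$$\begin{cases}
y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nSt_n,\\
C_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2\},\\
Q_n=\{v\in C:\langle x_n-v,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1}$$

Here $0<a\le\lambda_n\le b$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy:

(i) $\alpha_n+\beta_n\le1$;
(ii) $\alpha_n\to0$;
(iii) $\liminf_n\beta_n>0$;
(iv) $\gamma_n>3/4$ and $\gamma_n\to1$.

In this notation the two convergence results read as follows.

**Theorem 1** [15, Theorem 3.1] *If $\alpha_n=0$, $\gamma_n=1$, $\inf_n\beta_n>0$ and $b<1/k$, then $x_n$, $y_n$ and $z_n$ converge strongly to $q$.*

**Theorem 2** [4, Theorem 5] *The same holds under* (i)–(iv) *if $b<1/(2k)$.*

We call parameter sequences *admissible* if they are fixed in advance and satisfy the hypotheses of either theorem. In [4, Sect. 4] it is suggested that general sequences might give a better rate than the unrelaxed choice $\alpha_n=0$, $\beta_n=\gamma_n=1$.

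The distance $\|x_N-q\|$ has no uniform rate, because $S$ can be arbitrarily close to the identity. Rates in this subject are therefore stated for residuals. The fixed point residual of the last iterate is $O(N^{-1/2})$ for the Krasnosel'skiĭ–Mann iteration [5] and $O(N^{-1})$ for Halpern's iteration [13]. For a variational inequality alone, the extragradient method with a small constant step has last-iterate residual $O(N^{-1/2})$ [3,7]. For Haugazeau's method in convex feasibility, Pang [17] obtained a rate under a linear metric inequality, and slow examples without it. We know of no corresponding last-iterate result for (1).

Fix $H$, $k$ and the parameter sequences, and define

$$R_N=\sup\frac{\|x_N-Sx_N\|}{d},$$

where the supremum is over all problems with $\|Ax_0\|\le kd$. This restriction excludes the trivial examples in which a huge normal component of $A$ inflates the error term in $C_n$ and stops the method.

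In this paper we prove that $R_N$ does not tend to zero. If $\dim H\ge5$, then for all admissible sequences

$$\liminf_{N\to\infty}R_N\ge\frac{a^4k^2}{7b^2}\,\liminf_{n\to\infty}\beta_n>0.$$

We also prove that $\limsup_NR_N\le2\lambda^2k^2$ for the method of Theorem 1 with constant step $\lambda$. For the unrelaxed method, the two bounds differ by a factor of 14.

The extragradient mapping need not be nonexpansive; see [7] for closely related examples. Our construction uses a small expansion at one step to make the cuts $C_{N-1}$ and $Q_{N-1}$ almost contradictory. Their intersection is then far away, and the next iterate jumps there.

Section 2 collects the tools. Section 3 proves the two bounds, and Sect. 4 draws some consequences.

## 2 Preliminaries

We use the following standard facts [2]. The fixed point set of a nonexpansive mapping $T$ on a closed convex set is closed and convex. It contains every weak cluster point of a sequence with $x_n-Tx_n\to0$ (the demiclosedness principle). The resolvents of a maximal monotone operator are everywhere defined and firmly nonexpansive, and its graph is sequentially closed for weak × strong convergence.

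Let $N_C$ be the normal cone operator. Then $A+N_C$ is maximal monotone [19]. Hence, for $\lambda>0$, the mapping

$$J=(I+\lambda(A+N_C))^{-1}:H\to C$$

is firmly nonexpansive, and $F(J)=\Omega_A$.

Kirszbraun's extension theorem [10], followed by composition with $P_C$, gives the next statement.

**Proposition 3** *Every nonexpansive mapping from a finite subset of $C$ into $C$ extends to a nonexpansive mapping of $C$ into itself.*

The first lemma measures how far the extragradient step is from being nonexpansive. Estimate (2) in its proof is due to Monteiro and Svaiter [14].

**Lemma 4** *Let $\sigma=\lambda k<1$. For $x\in C$ put*

$$y=P_C(x-\lambda Ax),\quad t=P_C(x-\lambda Ay),\quad s=St,\quad u=x-y,\quad g=x-s,$$

*and define the affine function $\Delta_x(v)=\|s-v\|^2-\|x-v\|^2$.*

(a) *For every $w\in H$,*
$$\|s-SJw\|^2\le\|x-w\|^2+\sigma^2\|u\|^2-\|u-(w-Jw)\|^2.$$
*In particular, $\Delta_x(w)\le-(1-\sigma^2)\|u\|^2$ if $w=Sw=Jw$.*

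(b) *We have $(1-\sigma^2)\|u\|^2\le2\|x-q\|\|g\|$, $\ \|x-Jx\|\le2\|u\|$ and $\|x-Sx\|\le\|g\|+2\|u\|$.*

(c) *Take finitely many points $x_i\in C$ and weights $\pi_i\ge0$ with sum $1$. If bars denote weighted means, then*
$$\sum_i\pi_i\Delta_{x_i}\big((1-\sigma^2)\bar s+\sigma^2q\big)\le-(1-\sigma^2)\|\bar g\|^2.$$

*Proof* Put $e=t-y$ and $\epsilon=\langle x-\lambda Ay-t,e\rangle\ge0$. Since $\langle x-\lambda Ax-y,e\rangle\le0$, we have $\epsilon\le\sigma\|u\|\|e\|-\|e\|^2$. Hence

$$\|e\|^2+2\epsilon\le\sigma^2\|u\|^2.\tag{2}$$

The projection inequality for $t$ gives

$$\langle x-t,y-v\rangle\ge\lambda\langle Ay,y-v\rangle-\epsilon,\qquad v\in C.\tag{3}$$

Relation (3) also holds for the triple $(x,y,t)=(w,Jw,Jw)$, with $e=0$ and $\epsilon=0$.

Take two triples of either kind, and mark the second by primes. Adding the two instances of (3), with $v=y'$ and $v=y$, and using monotonicity, we get $\langle(u-e)-(u'-e'),y-y'\rangle\ge-\epsilon-\epsilon'$. As $x=y+u$ and $t=y+e$, it follows that

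$$\|St-St'\|^2\le\|t-t'\|^2\le\|x-x'\|^2+\|e-e'\|^2-\|u-u'\|^2+2\epsilon+2\epsilon'.\tag{4}$$

Together with (2), this proves (a). The first two inequalities in (b) follow from (a) with $w=q$ and $w=x$. The third follows from $\|x-t\|\le\|u\|+\|e\|\le2\|u\|$.

For (c), write $\operatorname{Var}(x)=\sum_i\pi_i\|x_i-\bar x\|^2=\frac12\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2$ and $U=\sum_i\pi_i\|u_i\|^2$. By (4) and (2),

$$\operatorname{Var}(s)-\operatorname{Var}(x)\le\operatorname{Var}(e)+2\bar\epsilon\le\sigma^2U.$$

Therefore $\sum_i\pi_i\Delta_{x_i}(\bar s)\le\sigma^2U-\|\bar g\|^2$. By (a), $\sum_i\pi_i\Delta_{x_i}(q)\le-(1-\sigma^2)U$. Combine these inequalities with weights $1-\sigma^2$ and $\sigma^2$. □

The second lemma provides a resolvent step that stays inside a given ball. It is suggested by the hyperbolic geometry of the ball (cf. [6]), but the proof is direct. For $\|w\|<r$ let

$$\Phi_r(w,\xi)=\frac{r^2\|\xi\|^2-\langle\xi,w\rangle^2}{r^2-\|w\|^2}=\|\xi\|^2+\frac{\|w\|^2\|\xi\|^2-\langle\xi,w\rangle^2}{r^2-\|w\|^2}.$$

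This quantity is at least $\|\xi\|^2$ and is nonincreasing in $r$.

**Lemma 5** *Let $G$ be maximal monotone and have a zero $z$ with $\|z\|<r$. Let $\|w\|<r$, $\xi\in Gw$ and $\tau>0$. Then there are $w'$ with $\|w'\|<r$, $\xi'\in Gw'$ and $\theta>0$ such that*

$$r^2-\langle w',v\rangle+\tau\langle\xi',w'-v\rangle=\theta\,(r^2-\langle w,v\rangle)\quad\text{for all }v,\tag{5}$$

$$\theta^2\le\frac{r^2-\|w'\|^2}{r^2-\|w\|^2},\qquad\Phi_r(w',\xi')\le\Phi_r(w,\xi).\tag{6}$$

*Proof* By rescaling we may take $r=1$. For $\theta\ge0$ put $w_\theta=(I+\tau G)^{-1}(\theta w)$ and

$$f(\theta)=1-\|w_\theta\|^2-\theta(1-\langle w,w_\theta\rangle).$$

Monotonicity gives $\|w_0\|\le\|z\|$, so $f(0)>0$. The function $f$ is negative at the first $\theta$ for which $\|w_\theta\|=1$. If there is no such $\theta$, it is negative for large $\theta$. Thus $f(\theta)=0$ for some $\theta>0$ with $\|w_\theta\|<1$. Put $w'=w_\theta$ and $\xi'=(\theta w-w')/\tau$. Then $\tau\langle\xi',w'\rangle=\theta-1$, which gives (5).

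Let $P=1-\|w\|^2$, $P'=1-\|w'\|^2$, $R=1-\langle w,w'\rangle$ and $\eta=w-w'$. Then $\theta=P'/R$ and

$$W:=R^2-PP'=P\|\eta\|^2+\langle w,\eta\rangle^2\ge0.$$

This proves the first part of (6). Moreover,

$$\tau^2\Phi_1(w',\xi')=\frac{\|\theta w-w'\|^2-(\theta-1)^2}{P'}=\frac W{R^2}.$$

Relation (5) with $v=w$ gives $\tau\langle\xi',\eta\rangle=W/R$. The positive operator $PI+w\otimes w$ has inverse $(I-w\otimes w)/P$. By monotonicity and the Cauchy–Schwarz inequality,

$$\frac W{\tau R}=\langle\xi',\eta\rangle\le\langle\xi,\eta\rangle\le\sqrt{\Phi_1(w,\xi)\,W}.$$

The second part of (6) follows. □

## 3 The main results

We begin with the construction.

**Theorem 6** *Let $\dim H\ge5$, let the parameters in* (1) *be admissible, and put $\Gamma_N=\beta_{N-1}a^4k^2/b^2$. Let $0<\varepsilon\le1$. For every sufficiently large $N$ there is a problem, with $C$ a half-space and $A$ affine with skew-adjoint linear part, such that*

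$$\|x_n-x_0\|+\|x_n-Sx_n\|+k^{-1}\|Ax_n\|\le\varepsilon d\qquad(0\le n<N),\tag{7}$$

*whereas*

$$\|x_N-Sx_N\|\ge\frac{\Gamma_Nd}{7},\qquad\|x_N-x_{N-1}\|\ge\frac{\Gamma_Nd}{10},\qquad\|x_N-P_C(x_N-k^{-1}Ax_N)\|\ge\frac{\Gamma_Nd}{14}.\tag{8}$$

*Proof* Replacing $A$ by $A/k$ and multiplying $\lambda_n,a,b$ by $k$, we may assume $k=1$. We shall prescribe the iterates and then find a mapping $S$ that produces them. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$.

Step 1. We define $C$, $A$ and the intended iterates.

Call $n$ *active* if $\beta_n>0$. By (iii), all large $n$ are active, and $\beta_*=\inf\{\beta_n:n\text{ active}\}$ is positive. Fix the constants

$$\kappa=0.99,\qquad\mu=\frac3{\kappa a^2},\qquad m=\frac{b^2\mu^2}2,\qquad c=\frac{b\mu}{1-\kappa}.$$

Given $N$, define $\delta_0,\dots,\delta_{N-1}$, $L$ and $h$ by

$$\delta_{N-2}=1,\qquad\delta_{n+1}=\Big(1-\frac{\beta_n}2\Big)\delta_n,\qquad L=N\delta_0,\qquad h=\frac{\beta_{N-1}}{3m}=\frac{2\kappa^2}{27}\Gamma_N.$$

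Then $\delta_n\ge1$ for $n\le N-2$, and $\delta_n\to\infty$ for each fixed $n$. The number $h$ stays between two positive constants.

Choose orthonormal vectors $e_1,\dots,e_5$ and write $v_i=\langle v,e_i\rangle$. Let $C=\{v:v_4\ge0\}$ and

$$Av=-(1-\kappa)v_4e_2+\Big(\kappa v_4+\frac\mu Lv_5-\mu\Big)e_3+\big((1-\kappa)v_2-\kappa v_3\big)e_4-\frac\mu Lv_3e_5.$$

The linear part is skew-adjoint. Its norm is at most $\sqrt{\kappa^2+(1-\kappa)^2}+\mu/L$, which is less than $1$ for large $N$. The point $q^*=me_1+Le_5$ is a zero of $A$. If $v\in\Omega_A$, then $Av$ is parallel to $e_4$, so $v_4=0$ and $v_5=L$.

The intended iterates are

$$x_n=-\delta_ne_1+ce_2\quad(n\le N-2),\qquad x_{N-1}=-\delta_{N-1}e_1,\qquad x_N=x_{N-1}+hL(e_3+e_5).$$

We have $Ax_n=-\mu e_3+b\mu e_4$ for $n\le N-2$, and $Ax_{N-1}=-\mu e_3$. Substitution in (1) gives, for $n<N$,

$$y_n=x_n+\gamma_n\lambda_n\mu e_3,\qquad t_n=x_n+\lambda_n\mu e_3+Z_ne_4+\frac{\gamma_n\lambda_n^2\mu^2}Le_5,\tag{9}$$

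where

$$Z_n=0\quad(n\le N-2),\qquad Z_{N-1}=\kappa\gamma_{N-1}\lambda_{N-1}^2\mu\ge3-o(1).\tag{10}$$

Step 2. We prescribe cuts that produce these iterates.

Put $f=(e_3+e_5)/\sqrt2$ and $\vartheta=3m/(\sqrt2L)$, and define the unit vectors

$$\nu_n=e_1\quad(n\le N-3),\qquad\nu_{N-2}=\frac{x_{N-1}-x_0}{\|x_{N-1}-x_0\|},\qquad\nu_{N-1}=\vartheta f-\sqrt{1-\vartheta^2}\,\nu_{N-2}.$$

Note that $f\perp\nu_{N-2}$, $\nu_{N-2}\to e_1$ and $\nu_{N-1}\to-e_1$. The numbers $D_n=\langle\nu_n,x_{n+1}-x_n\rangle$ satisfy

$$D_n=\frac{\beta_n\delta_n}2\quad(n\le N-3),\qquad D_{N-2}=\frac{\beta_{N-2}}2+o(1),\qquad D_{N-1}=\beta_{N-1}.$$

Suppose that $n<N$ is active and

$$C_n=\{v\in C:\langle\nu_n,v-x_n\rangle\ge D_n\}.\tag{11}$$

We claim that $P_{C_n\cap Q_n}x_0=x_{n+1}$. For $n\le N-2$, the point $x_{n+1}$ is the projection of $x_0$ onto the half-space in (11), and it belongs to $Q_n$. For $n=N-1$, the point $x_N\in C$ lies on the bounding hyperplanes of both cuts, and $x_N-x_0$ is a nonnegative combination of their inner normals $\nu_{N-2}$ and $\nu_{N-1}$. This proves the claim.

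If $n$ is not active, then $\|z_n-x_n\|^2\le\alpha_n^2b^2\|Ax_n\|^2$ for every $S$. Hence $x_n\in C_n$, and the method gives $x_{n+1}=x_n$, as intended.

Step 3. We determine values of $S$ that give (11).

For active $n<N$ put $E_n=(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2$ and

$$\zeta_n=D_n+\sqrt{D_n^2+E_n},\qquad s_n=x_n+\beta_n^{-1}\big(\zeta_n\nu_n-\alpha_n(y_n-x_n)\big).$$

The fourth coordinate of $s_n$ is zero, so $s_n\in C$. If $St_n=s_n$, then $z_n=x_n+\zeta_n\nu_n$. In that case (11) holds, because $(\zeta_n^2-E_n)/(2\zeta_n)=D_n$.

Since $2D_n\le\zeta_n\le2D_n+\sqrt{E_n}$, we have

$$\Big\|s_n-x_n-\frac{2D_n}{\beta_n}\nu_n\Big\|\le\omega_n:=\frac{b\mu}{\beta_*}\Big(\sqrt{(3-3\gamma_n+\alpha_n)(1+b^2)}+\alpha_n\Big).$$

The sequence $\{\omega_n\}$ does not depend on $N$, and it tends to zero. It follows that, uniformly over active $i\le j\le N-2$,

$$s_j=ce_2+o(\delta_i),\qquad s_{N-1}=-(\delta_{N-1}+2)e_1+o(1).\tag{12}$$

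To see the uniformity, fix a large $n_1$. For $i\ge n_1$, the number $\omega_j$ is small and $\delta_i\ge1$. For $i<n_1$, the number $\omega_j$ is bounded and $\delta_i\to\infty$. We also record that

$$\langle s_j,e_5\rangle=0\quad(j\le N-2),\qquad\langle s_{N-1},e_5\rangle\ge\sqrt2\,\vartheta=3m/L.\tag{13}$$

Step 4. We show that, for large $N$, the assignment

$$t_n\mapsto s_n\quad(n<N\text{ active}),\qquad q^*\mapsto q^*,\qquad x_N\mapsto s^*:=hL(e_5-\kappa e_3)$$

strictly decreases all distances. In particular, it is well defined. Below, $i$ and $j$ are active indices not exceeding $N-2$.

(A) If $i<j$, then $\|s_i-s_j\|=o(\delta_i)$, while $\|t_i-t_j\|\ge\delta_i-\delta_{i+1}\ge\beta_*\delta_i/2$.

(B) We have $\delta_{N-1}\le1$ and $\delta_i-\delta_{N-1}\ge\beta_*\delta_i/2$. By (9), (10) and (12),

$$\|s_i-s_{N-1}\|^2\le c^2+9+o(\delta_i^2),\qquad\|t_i-t_{N-1}\|^2\ge c^2+9-o(1)+\beta_*^2\delta_i^2/4.$$

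(C) By (12) and (13), $\|s_i-q^*\|^2=L^2+m^2+c^2+o(\delta_i^2)$. Since $\lambda_i^2\mu^2\le2m$ and $\delta_i\ge1$, relation (9) gives

$$\|t_i-q^*\|^2\ge L^2+(m+\delta_i)^2+c^2-\lambda_i^2\mu^2\ge L^2+m^2+c^2+\delta_i^2.$$

(D) Write $M=m+\delta_{N-1}$. By (12) and (13),

$$\|s_{N-1}-q^*\|^2\le L^2+(M+2)^2-6m+o(1)\le L^2+M^2-2m+8+o(1).$$

On the other hand,

$$\|t_{N-1}-q^*\|^2\ge L^2+M^2-\lambda_{N-1}^2\mu^2+Z_{N-1}^2\ge L^2+M^2-2m+9-o(1).$$

(E) All the points $t_n$ and $s_n$ have norm $O(\delta_0)=o(L)$. Hence

$$\|s^*-s_n\|=hL\sqrt{1+\kappa^2}+o(L),\qquad\|x_N-t_n\|=hL\sqrt2+o(L).$$

Finally, $\|x_N-q^*\|^2-\|s^*-q^*\|^2=(1-\kappa^2)h^2L^2+o(L^2)$.

These five cases cover all pairs.

Step 5. We complete the construction.

Proposition 3 extends the assignment to a nonexpansive $S:C\to C$. Then $q^*\in F$. By Steps 2 and 3 and induction, the method (1) generates $x_0,\dots,x_N$.

Every point of $\Omega_A$ has fifth coordinate $L$, so $L\le d\le\|x_0-q^*\|=L+o(L)$. For $n<N$ we have $\|x_n\|=o(L)$ and $\|Ax_n\|=O(1)$. Also $\|Sx_n\|\le\|s_{N-1}\|+\|x_n-t_{N-1}\|=o(L)$. This proves (7).

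Up to terms $o(L)$, the three norms in (8) are at least $(1+\kappa)hL$, $\sqrt2hL$ and $\kappa hL$. For the last one, note that $\langle Ax_N,e_4\rangle=-\kappa hL$. Since $h=0.0726\,\Gamma_N$, the inequalities (8) follow. □

The next theorem shows that, for a constant step, the order $\lambda^2k^2$ cannot be increased. Its proof aggregates cuts as in bundle methods [11]. It also compares an explicit iteration with an implicit one, a standard device for monotone operators [18].

**Theorem 7** *Let $H$ be any real Hilbert space. In* (1) *take $\alpha_n=0$, $\gamma_n=1$, $\beta_n\ge\beta>0$ and $\lambda_n=\lambda<1/k$ for all $n$. Then*

$$\limsup_{N\to\infty}R_N\le2\lambda^2k^2.$$

*This remains true if the restriction $\|Ax_0\|\le kd$ is removed from the definition of $R_N$.*

*Proof* Put $\sigma=\lambda k$. By translation and scaling we may take $x_0=0$ and $\|q\|=1$. Let $s_n,u_n,g_n$ be the vectors that Lemma 4 associates with $x_n$. Define

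$$r_n=\|x_n\|,\qquad\ell_n(v)=\langle x_n,x_n-v\rangle,\qquad h_n(v)=2\langle g_n,v-x_n\rangle+\beta_n\|g_n\|^2,\qquad\psi_n=-\ell_n(q).$$

Then $Q_n=\{v\in C:\ell_n(v)\le0\}$, $C_n=\{v\in C:h_n(v)\le0\}$ and $h_n\le\Delta_{x_n}$. Moreover,

$$2\ell_n(v)=\|x_n-v\|^2+r_n^2-\|v\|^2,\qquad h_n(s_n)\le-\|g_n\|^2.\tag{14}$$

We have $C_n\cap Q_n\subset Q_{n+1}$. By Lemma 4(a) and induction, $q\in C_n\cap Q_n$. Hence $\psi_n\ge0$, $r_n\le1$ and $\|s_n-q\|\le\|x_n-q\|\le1$. Since $x_{n+1}\in C_n\cap Q_n$,

$$\tfrac14\beta^2\|g_n\|^2\le\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2.\tag{15}$$

Step 1. We express $Q_n$ through an average of the earlier cuts.

Fix $N$, and let $D$ be the convex hull of $q$ and the points $x_i,s_i$ with $i\le N$. On this polytope, $\ell_n\le0$ and $h_n\le0$ imply $\ell_{n+1}\le0$. By linear programming duality there are $a_n,b_n\ge0$ such that $\ell_{n+1}\le a_n\ell_n+b_nh_n$ on $D$.

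Put $B_0=0$, $B_{n+1}=a_nB_n+b_n$ and $\theta_n=b_n/B_{n+1}$, with $\theta_n=1$ if $B_{n+1}=0$. Define probability vectors by $\pi_{n+1,n}=\theta_n$ and $\pi_{n+1,i}=(1-\theta_n)\pi_{n,i}$ for $i<n$. As $\ell_0=0$, induction gives

$$\ell_n\le B_n\sum_{i<n}\pi_{n,i}\Delta_{x_i}\quad\text{on }D\qquad(1\le n\le N).\tag{16}$$

The means $\bar x_n=\sum_i\pi_{n,i}x_i$ and $\bar g_n=\sum_i\pi_{n,i}g_i$ satisfy

$$\bar x_{n+1}=(1-\theta_n)\bar x_n+\theta_nx_n,\qquad\bar g_{n+1}=(1-\theta_n)\bar g_n+\theta_ng_n,\qquad\|\bar x_n\|\le r_n.\tag{17}$$

The point $v_n=(1-\sigma^2)(\bar x_n-\bar g_n)+\sigma^2q$ belongs to $D$ and has norm at most $2$. By (16) and Lemma 4(c),

$$-1\le\ell_n(v_n)\le-(1-\sigma^2)B_n\|\bar g_n\|^2\le0.\tag{18}$$

Step 2. We pass to a limit orbit with an infinite past.

Suppose the theorem fails. Then there are normalized problems and indices $N_j\to\infty$ for which $\|x_{N_j}-Sx_{N_j}\|$ tends to a limit greater than $2\sigma^2$.

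Fix a free ultrafilter $\mathcal U$, and let $\mathcal H$ be the ultrapower of $H$ [9]. This is the Hilbert space of bounded sequences in $H$, with inner product $\lim_{\mathcal U}\langle v^j,w^j\rangle$, modulo the sequences of norm zero. The feasible sets induce a closed convex set $\mathcal C$. The mappings of the problems induce a nonexpansive $S:\mathcal C\to\mathcal C$ and a firmly nonexpansive $J:\mathcal H\to\mathcal C$. The closed convex set $\mathcal F=F(S)\cap F(J)$ contains the induced unit vector $q$.

For $n\le-1$, let $x_n\in\mathcal H$ be represented by the iterate of index $N_j+1+n$ in the $j$th problem. Define $s_n,u_n,g_n,\bar x_n,\bar g_n,v_n$ in the same way, and $\beta_n,\theta_n$ as limits along $\mathcal U$. Relations (14), (15) and (17), the inequality $\ell_n(v_n)\le0$, and Lemma 4(a),(b) all pass to the limit. In particular,

$$g_n=0\iff x_n\in\mathcal F,\qquad h_n(v)\le-(1-\sigma^2)\|u_n\|^2\quad(v\in\mathcal F).\tag{19}$$

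By (15) and Lemma 4(b), the vectors $g_n$, $x_n-Sx_n$ and $x_n-Jx_n$ tend to zero as $n\to-\infty$. Our assumption says that $\|x_{-1}-Sx_{-1}\|>2\sigma^2$, so $g_{-1}\ne0$.

We claim that

$$g_n\ne0\ \Longrightarrow\ \bar g_n=0\ \Longrightarrow\ \|x_n-\bar x_n\|^2\le\frac{2\sigma^2}{1-\sigma^2}\,\psi_n.\tag{20}$$

The second implication follows from $\ell_n(v_n)\le0$, (14) and $\|\bar x_n\|\le r_n$.

For the first, suppose $\bar g_n\ne0$. By (18), the corresponding numbers $B_{N_j+1+n}$ are bounded along $\mathcal U$. In the $j$th problem let $w^j$ be an iterate $x_i$, $i\le N_j/2$, for which $\|g_i\|$ is least. By (15) and Lemma 4(b), both $w^j-Sw^j$ and $w^j-Jw^j$ tend to zero. Thus $(w^j)$ represents a point $w\in\mathcal F$ with $\|w\|\le r_n$. Lemma 4(a) gives $\max_i\Delta_{x_i}(w^j)\le o(1)$, so (16) yields $\ell_n(w)\le0$. By (14), $x_n=w$, and hence $g_n=0$.

Step 3. We obtain a contradiction, except in one case.

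Let $m$ be the largest index with $g_m=0$, and let $m=-\infty$ if there is none. By (17) and (20), $\theta_n=0$ for $m<n<-1$. Hence $\bar x_n$ equals a single point $p$ for all $n$ with $m<n\le-1$. It suffices to show that

$$p\in\mathcal F,\qquad\langle p,q-p\rangle=0.\tag{21}$$

Indeed, we then have $v_{-1}=p+\sigma^2(q-p)\in\mathcal F$. By (14) and $\|p\|\le r_{-1}$,

$$\|x_{-1}-v_{-1}\|^2\le\|v_{-1}\|^2-\|p\|^2=\sigma^4\|q-p\|^2\le\sigma^4.$$

This gives $\|x_{-1}-Sx_{-1}\|\le2\sigma^2$, contrary to our assumption.

Let $m$ be finite, and suppose first that $\psi_m>0$. For $0<\tau<1$, consider $(1-\tau)s_m+\tau q$. Its natural representatives lie in the corresponding sets $C_{N_j+1+m}$. They also lie in $Q_{N_j+1+m}$ for $\mathcal U$-almost all $j$, because $\ell_m$ has the value $-\tau\psi_m<0$ at this point. Hence $r_{m+1}\le\|(1-\tau)x_m+\tau q\|$. Letting $\tau\to0$ and using (15), we get $x_{m+1}=x_m\in\mathcal F$. This contradicts the choice of $m$.

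Thus $\psi_m=0$. Now $0=\bar g_{m+1}=(1-\theta_m)\bar g_m$. So either $\theta_m=1$, or $\bar g_m=0$ and then $\bar x_m=x_m$ by (20). In both cases $p=x_m$, and (21) holds.

If $m=-\infty$ and $\liminf_{n\to-\infty}\psi_n=0$, then (20) gives a subsequence along which $x_n\to p$ and $\psi_n\to0$. Again (21) holds.

It remains to exclude the case in which, for some $n_0$ and some $c>0$,

$$g_n\ne0\quad\text{and}\quad\psi_n\ge c\qquad(n\le n_0).\tag{22}$$

Step 4. Assuming (22), we derive a recursion with summable errors.

Let $n<n_0$. No $v\in\mathcal C$ satisfies $\ell_n(v)<0$, $h_n(v)<0$ and $\ell_{n+1}(v)>0$, since these strict inequalities would then hold in one of the original problems. The first two do hold at $(1-\tau)q+\tau s_n$ for small $\tau>0$. The Lagrange multiplier theorem therefore gives $\mu_n,\nu_n\ge0$ with

$$\ell_{n+1}\le\mu_n\ell_n+\nu_nh_n\quad\text{on }\mathcal C.\tag{23}$$

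Evaluation at $x_n$ shows that $\nu_n>0$.

Put $r=\lim_{n\to-\infty}r_n$. By (15), $r<r_{n_0}$. We shall find indices $n_i\to-\infty$ and points $w^{(i)}$ such that

$$w^{(i)}\in\mathcal F,\qquad\|w^{(i)}\|\le r_{n_i},\qquad\ell_{n_i}(w^{(i)})\to0.\tag{24}$$

This will finish the proof. For fixed $\tau\in(0,1)$ and large $i$, the point $v=(1-\tau)w^{(i)}+\tau q\in\mathcal F$ then satisfies $\ell_{n_i}(v)\le0$. By (19) and (23), $\ell_{n_0}(v)\le0$. Hence $r_{n_0}\le\|v\|\le r_{n_i}+\tau$, which in the limit contradicts $r<r_{n_0}$.

Let $z$ be a weak cluster point of $x_n$ as $n\to-\infty$. Then $\|z\|\le r$, and $z\in\mathcal F$ by demiclosedness. If $\|z\|=r$, then (24) holds with $w^{(i)}=z$. We may therefore assume $\|z\|<r$. With $c'=r(r-\|z\|)>0$, we have

$$c'\le r_n^2-\langle w,z\rangle\le2\qquad\text{whenever }\|w\|\le r_n.\tag{25}$$

From now on, $K$ denotes constants that depend only on $c,c',\beta,\sigma$. Evaluating (23) at $q$ and at $z$ gives

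$$\psi_{n+1}\ge\mu_n\psi_n+(1-\sigma^2)\nu_n\|u_n\|^2,\qquad\frac{\ell_{n+1}(z)}{\ell_n(z)}\le\mu_n\le\frac{\psi_{n+1}}{\psi_n}.$$

Thus all products of consecutive $\mu_n$ lie in $[1/K,K]$, and $|\mu_n-1|\le K\|x_{n+1}-x_n\|$. Multiplying the first inequality by $\mu_{n+1}\cdots\mu_{n_0-1}$ and summing, we obtain $\sum_n\nu_n\|u_n\|^2<\infty$. Evaluating (23) at $s_n$, and using (14) and $\ell_{n+1}(x_n)\ge0$, we get

$$\nu_n\|g_n\|^2\le\langle\mu_nx_n-x_{n+1},g_n\rangle\le K\|x_{n+1}-x_n\|^2.$$

Hence the positive numbers $\varepsilon_n=\nu_n(\|g_n\|^2+\|u_n\|^2)$ are summable.

The operator $G=I-SJ+N_{\mathcal C}$ is maximal monotone. Since $SJ$ takes values in $\mathcal C$, the zeros of $G$ are the fixed points of $SJ$. Such a point $w$ satisfies $\|w-q\|^2\le\|Jw-q\|^2\le\|w-q\|^2-\|w-Jw\|^2$. Thus $G^{-1}(0)=\mathcal F$.

Lemma 4(a) implies $2\langle g_n-(w-SJw),x_n-w\rangle\ge-\|u_n\|^2$. Combining this with (23) and $x_n\in\mathcal C$, we obtain, for all $\xi\in Gw$,

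$$\ell_{n+1}(w)\le\mu_n\big(\ell_n(w)+\tau_n\langle\xi,w-x_n\rangle\big)+\varepsilon_n,\qquad\tau_n=2\nu_n/\mu_n.\tag{26}$$

Step 5. We prove (24).

Fix $\delta\in(0,1)$ and a starting index $l<n_0$. Put $w_l=(1-\delta)x_l+\delta z$ and $\xi_l=w_l-SJw_l\in Gw_l$. We have

$$\|\xi_l\|^2=(1-\delta)\|x_l-SJw_l\|^2+\delta\|z-SJw_l\|^2-\delta(1-\delta)\|x_l-z\|^2.$$

Here $\|x_l-SJw_l\|\le\|x_l-SJx_l\|+\delta\|x_l-z\|$ and $\|z-SJw_l\|\le(1-\delta)\|x_l-z\|$. Hence $\xi_l\to0$ as $l\to-\infty$.

For $l\le n<n_0$, obtain $(w_{n+1},\xi_{n+1})$ from $(w_n,\xi_n)$ by Lemma 5, with radius $r_n$ and step $\tau_n$. Put $\rho_n=(r_n^2-\|w_n\|^2)^{1/2}\in(0,1]$. Then $\rho_l^2\ge c'\delta$. By (6) and the monotonicity of $\Phi_r$ in $r$,

$$\|\xi_n\|^2\le\Phi_{r_n}(w_n,\xi_n)\le\Phi_{r_l}(w_l,\xi_l)\le\frac{\|\xi_l\|^2}{c'\delta}.\tag{27}$$

The factor $\theta$ at step $n$ is at most $\rho_{n+1}/\rho_n$. Write $\chi_n=r_n^2-\langle w_n,z\rangle$. Relation (5) with $v=z$ and monotonicity give $r_n^2-\langle w_{n+1},z\rangle\le\chi_n\rho_{n+1}/\rho_n$. By (25),

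$$\frac{\chi_{n+1}}{\rho_{n+1}}\le\Big(1+\frac{r_{n+1}^2-r_n^2}{c'}\Big)\frac{\chi_n}{\rho_n}.$$

The product of the factors in parentheses is at most $e^{1/c'}$, so $\rho_n\ge\sqrt\delta/K$.

Next, (5) with $v=x_n$ and (26) give

$$\frac{\ell_{n+1}(w_{n+1})}{\rho_{n+1}}\le\mu_n\frac{\ell_n(w_n)}{\rho_n}+\frac{\varepsilon_n}{\rho_{n+1}}.$$

Since $\ell_l(w_l)\le2\delta$, we conclude that

$$0\le\ell_n(w_n)\le K\Big(\sqrt\delta+\frac{T_n}{\sqrt\delta}\Big),\qquad T_n=\sum_{i<n}\varepsilon_i.$$

Now fix $n$ with $T_n<1$, take $\delta=T_n$, and let $l\to-\infty$. By (27), a weak cluster point $w$ of the resulting points $w_n$ is a zero of $G$. It satisfies $\|w\|\le r_n$ and $0\le\ell_n(w)\le2K\sqrt{T_n}$. As $T_n\to0$ when $n\to-\infty$, this proves (24). □

## 4 Applications

For the unrelaxed method of [4, Theorem 6], Theorems 6 and 7 determine the worst case up to an absolute factor.

**Theorem 8** *Let $\dim H\ge5$. In* (1) *take $\alpha_n=0$, $\beta_n=\gamma_n=1$ and $\lambda_n=\lambda<1/k$. Then*

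$$\frac{\lambda^2k^2}7\le\liminf_{N\to\infty}R_N\le\limsup_{N\to\infty}R_N\le2\lambda^2k^2.$$

This limits the improvement envisaged in [4], as far as $R_N$ is concerned. With $a=b=\lambda$, general admissible sequences can lower its asymptotic level by a factor of at most $14/\liminf_n\beta_n$, and never to zero. We have not determined the exact constant, nor whether the linear dependence on $\liminf_n\beta_n$ is sharp.

The obstruction comes from the extragradient step. If $A=0$, then Theorem 7 applies with every sufficiently small $k>0$, so the worst-case ratio does tend to zero.

The constant step in Theorem 7 cannot be replaced by a small variable step.

**Theorem 9** *Let $\dim H\ge5$ and $0<a<b<1/k$. In* (1) *take $\alpha_n=0$ and $\beta_n=\gamma_n=1$. Let $\lambda_n=a$ if $n$ is a perfect square, and $\lambda_n=b$ otherwise. Then, however small $bk$ is,*

$$\limsup_{N\to\infty}R_N\ge\frac17\Big(1-\frac ab\Big)^2.$$

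*Proof* Let $N-1$ be a perfect square, and repeat the proof of Theorem 6 with $\mu=3/(b-a)$. Then $h=1/(3m)=\frac2{27}(1-a/b)^2$. Only the lower bound on $Z_{N-1}$ in (10) is lost, and it was used only in (B) and (D).

In (B), if $\lambda_i=b$, the third coordinates of $t_i$ and $t_{N-1}$ differ by $3$, which restores the term $9$. If $\lambda_i=a$, then $N-1-i\ge\sqrt{N-1}$. Hence $\delta_i\to\infty$ uniformly over these $i$, and the term $9$ is absorbed in $o(\delta_i^2)$.

In (D) we now have $\lambda_{N-1}^2\mu^2=a^2\mu^2\le b^2\mu^2-(b-a)^2\mu^2=2m-9$. The rest of the proof is unchanged. □

Finally, we comment on stopping rules. The problem in Theorem 6 depends on $N$, as it must, since the method converges on each fixed problem. Relations (7) and (8) show that residuals and step lengths can stay below any fixed multiple of $d$ for arbitrarily many iterations and still fail to control the next iterate.

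An implementation should therefore return an iterate whose residuals it has evaluated. In the setting of Theorem 7, the usual summation of (15) gives an index $n<N$ with $\|x_n-St_n\|\le2d/(\beta\sqrt N)$. By Lemma 4(b), both $\|x_n-Sx_n\|$ and $\|x_n-y_n\|$ are $O(dN^{-1/4})$ at that index.
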